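# SHARP MOMENT CONDITIONS FOR GEOMETRIC METHODS IN KERNEL DENSITY ESTIMATION BASED INDEPENDENT COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shen, Kleinsteuber and Hüper proposed a Jacobi-type method and an approximate Newton-like method for kernel density estimation based Independent Component Analysis (ICA). They showed local quadratic convergence on finite samples that are exactly independent. We determine how far this extends to general independent sources of unit variance, assuming a Gaussian kernel, a fixed bandwidth and a nondegenerate minimum at the correct demixing matrix. For $2<\alpha\le3$, the Newton-like method has Q-order $\alpha-1$ if $\mathbb E|S|^\alpha<\infty$. The Jacobi-type method has this order if $\mathbb E|S|^\alpha\log^{2-\alpha/2}(e+|S|)<\infty$. Examples with two sources and unit bandwidth show that neither moment function can be replaced by one of smaller order.

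With finite variance alone, the two methods separate. The Newton-like method always converges locally superlinearly. In contrast, we construct two sources for which the Jacobi-type method fails to converge from almost every starting point near the solution, although the contrast is strongly convex there.

## 1. INTRODUCTION

Independent Component Analysis (ICA) recovers independent sources from linear mixtures. After whitening, this is usually done by optimising a contrast function over the orthogonal group [5]. Nonparametric contrasts are meant to work without hypotheses on the source distributions. A basic one estimates the entropies of the outputs by Kernel Density Estimation (KDE) [3].

Shen, Kleinsteuber and Hüper [13] gave two geometric methods for this contrast. The Jacobi-type method takes an exact one dimensional Newton step in each coordinate plane. The approximate Newton-like method uses a cheap diagonal substitute for the Hessian. Both were shown to converge locally quadratically on a finite sample whose empirical distribution is exactly a product. Such sources are bounded, so the contrast is smooth. As noted in [13], however, independence is in general exact only in the limit of infinitely many samples. This work asks which source distributions the two convergence results survive in that limit.

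Related convergence results also rest on smoothness. This applies to the general theory of Jacobi-type methods [6, 8], to their analysis for polynomial ICA contrasts [10], and to approximate Newton methods for kernel dependence measures [12]. Ablin, Cardoso and Gramfort [1] quantify the speed lost by approximating the Hessian. Heavy tailed sources have been studied with regard to consistency [4] and polynomial time recovery [2]. We know of no earlier sharp moment conditions for the convergence of KDE based ICA iterations.

The table lists the moments whose finiteness guarantees each type of local convergence to a nondegenerate minimum. We show that none of them can be weakened in order, apart from finite variance, which whitening presupposes.

| Convergence | Newton-like | Jacobi-type |
|---|---|---|
| superlinear | $s^2$ | $s^2\log s$ |
| Q-order $\alpha-1$, $2<\alpha<3$ | $s^\alpha$ | $s^\alpha(\log s)^{2-\alpha/2}$ |
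| Q-quadratic | $s^3$ | $s^3\sqrt{\log s}$ |

Thus the exact second derivative is less reliable than its approximation. Our main example makes the Jacobi-type method oscillate forever from almost every start near the solution. Spurious minima, which are known for entropy contrasts [14], play no part in it. The closest precedent is Kummer's Lipschitz function on which Newton's method alternates from almost every start [9, 7], and we borrow the idea of alternating orbits on a sequence of shrinking scales. Here the function cannot be drawn freely, because it has to be the KDE contrast of independent sources of finite variance.

Section 2 expands the derivatives of the contrast for general sources. Section 3 derives the convergence results, and Section 4 constructs the examples. All results concern exactly independent sources, and sampling error is not treated.

## 2. THE KDE BASED LINEAR ICA PROBLEM FOR GENERAL SOURCES

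### 2.1 Model and Contrast

Let $S=(S_1,\dots,S_m)^\top$ have independent centred components with variances $\sigma_k^2$. In the ICA model $\sigma_k^2=1$. For later constructions, Section 2 allows $\sigma_k^2\le1$. Both methods are orthogonally equivariant, so we take the whitened observation to be $S$ and the correct demixing matrix to be $I$.

Put $\phi(u)=e^{-u^2/2}$. For a random variable $Y\in L^2$ let
$$q(y)=\mathbb E\,\phi(y-Y),\qquad H(Y)=-\mathbb E\log q(Y).$$
For a bandwidth $h>0$ and $X=[x_1,\dots,x_m]\in SO(m)$, the contrast is
$$f(X)=\sum_kH(Y_k),\qquad Y_k=x_k^\top S/h. \tag{1}$$
Up to a constant, this is the negative of formula (3) in [13], with sample means replaced by expectations. With this sign $f$ is to be minimised, and the updates in Section 3 are exactly those of [13].

Given a pair $(Y,Z)$, take an independent copy $(\tilde Y,\tilde Z)$. Write $\bar Y=Y-\tilde Y$, $\bar Z=Z-\tilde Z$ and $\langle F\rangle=\tilde{\mathbb E}F/q(Y)$, where $\tilde{\mathbb E}$ averages over the copy. The formal first and second derivatives of $H$ in direction $Z$ are
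$$H_1(Y;Z)=-\mathbb E\langle\phi'(\bar Y)\bar Z\rangle,\qquad
H_2(Y;Z)=\mathbb E\big[\langle\phi'(\bar Y)\bar Z\rangle^2-\langle\phi''(\bar Y)\bar Z^2\rangle\big].$$
Set $\tau(Y)=H_1(Y;Y)$ and $\kappa(Y)=\mathbb E[\langle\phi'(\bar Y)\rangle^2-2\langle\phi''(\bar Y)\rangle]$. For $k<l$ define
$$\begin{aligned}
g_{kl}(X)&=H_1(Y_l;Y_k)-H_1(Y_k;Y_l),\\
c_{kl}(X)&=H_2(Y_k;Y_l)+H_2(Y_l;Y_k)-\tau(Y_k)-\tau(Y_l),\\
\lambda_{kl}(X)&=h^{-2}\big(\sigma_l^2\kappa(Y_k)+\sigma_k^2\kappa(Y_l)\big)-\tau(Y_k)-\tau(Y_l).
\end{aligned} \tag{2}$$
Let $\Omega_{kl}=e_ke_l^\top-e_le_k^\top$. Then $g_{kl}$ and $c_{kl}$ are the formulas for the first two derivatives of $f$ along $X\exp(\theta\Omega_{kl})$. For unit variances, $\lambda_{kl}$ is the approximate Hessian entry $-(\widehat u_{kk}+\widehat u_{ll})$ of [13].

### 2.2 Estimates for the Gaussian Kernel

Call a measure on $\mathbb R$ *$K$-spread* if every unit interval has mass at most $K$. Write $J(y)=[\lfloor y\rfloor,\lfloor y\rfloor+1)$ and $\Phi_r(u)=(1+|u|)^r\phi(u)$, and put
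$$\Lambda(y)=1+\log\frac{\mathbb E\,e^{-(y-Y)^2/4}}{q(y)}\ \ge1.$$

**Lemma 1** *Let $Y\in L^2$ have law $\mu$. Let $\mu'$ be a probability measure such that $\mu'/q$ is $K$-spread, and let $p\ge1$.*

*(a) The measure $\nu=\mu/q$ is $\sqrt e$-spread. Both $\mathbb E\,\mu(J(Y))^{-1/4}$ and $\mathbb E\,q(Y)^{-1/4}$ are at most $C(1+\mathbb EY^2)$.*

*(b) We have $\mathbb E\,\Phi_r(y-Y)\le C_r\Lambda(y)^{r/2}q(y)$ and $\int\Lambda^p\,d\mu'\le C_p\log^p(e+K)$.*

*(c) If $\mathbb E\,\phi(y-Y^\circ)\le2q(y)$ for all $y$, then for every random variable $W$,*
$$\int\Big(\frac{\mathbb E[|W|\Phi_r(y-Y^\circ)]}{q(y)}\Big)^p\mu'(dy)\le C_{p,r}K\,\mathbb E|W|^p.$$

*(d) The functionals $\kappa,\tau$ are bounded, and $H,\kappa,\tau$ are Lipschitz on $L^2$, with absolute constants.*

*Proof.* (a) On a unit interval $J$ we have $q\ge e^{-1/2}\mu(J)$. Chebyshev's inequality gives $\sum_j\mu([j,j+1))^{3/4}\le C(1+\mathbb EY^2)$.

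(b) If $T\ge0$, $a\ge1$ and $\mathbb Ee^T\le e^a$, then $\mathbb ET^p\le C_pa^p$. For the first claim, apply this to $T=(y-Y)^2/4$ under the law tilted by $\phi(y-Y)/q(y)$. For the second, any translate of a fixed polynomial times a Gaussian has integral $O(K)$ against a $K$-spread measure. Hence $\int e^\Lambda d\mu'\le CK$.

(c) By Hölder's inequality, the integrand is at most $2^{p-1}\mathbb E[|W|^p\Phi_{rp}(y-Y^\circ)]/q(y)$. Now integrate in $y$ first.

(d) Boundedness follows from (b). Along a line $Y+sZ$, the derivative of each of the three integrands is bounded by $C\Lambda(Y)\langle\Phi_3(\bar Y)|\bar Z|\rangle$, evaluated at the current point. By (b), (c) and Cauchy–Schwarz,
$$\mathbb E\big[\Lambda(Y)\langle\Phi_3(\bar Y)|\bar Z|\rangle\big]\le C\|Z\|_2. \tag{3}$$
Integration along the line finishes the proof. □

Here and below, differentiation under an expectation is justified by Fubini's theorem, since the moment bounds on the derivatives are locally uniform in the parameters.

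### 2.3 Analysis of the Contrast Near a Correct Demixing Matrix

The tails of the sources enter through two moduli,
$$\delta(t)=t+\mathbb E\big[|S|^2\min\{1,t|S|\}\big],$$
$$\delta_*(t)=t+\mathbb E\big[|S|^2\min\{t|S|+t^2|S|^2,\ \log(e+|S|)\}\big]\ \ge\delta(t).$$
The next result is a quantitative KDE counterpart of Pham's expansion of the entropy under a small independent perturbation [11].

**Proposition 1** *Let $X=\exp\Theta$ with $\Theta=(\theta_{kl})\in\mathfrak{so}(m)$ small, and let $t=\|X-I\|_F$. Then*
$$g_{kl}(X)=\lambda_{kl}(X)\theta_{kl}+O(t\delta(t)). \tag{4}$$
*If $\delta_*(t)<\infty$, then $c_{kl}(X)$ is well defined and*
$$c_{kl}(X)=\lambda_{kl}(X)+O(\delta_*(t)). \tag{5}$$
*The neighbourhood and the constants depend only on $m$ and $h$.*

*Proof.* Write $Y=Y_k=A+B$ with $A=X_{kk}S_k/h$. Let $R$ be the norm of $(S_j/h)_{j\ne k}$. Then $(B,R)$ is independent of $A$, and $|B|\le tR$. We may assume $\mathbb EB^2\le\frac12$. Decompose
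$$Y_l=Z+\epsilon Y,\qquad\epsilon=X_{kl}/X_{kk}=\theta_{kl}+O(t^2).$$
The variable $Z$ does not involve $S_k$. It satisfies $|Z|\le CR$ and
$$\mathbb EZ=0,\qquad\mathbb EZ^2=\sigma_l^2/h^2+O(t),\qquad\mathbb E[ZB]=-\theta_{kl}\sigma_l^2/h^2+O(t^2). \tag{6}$$

*Step 1: conditioning on $B$.* Let $\mu_A,\mu_B$ be the laws of $A,B$, and put
$$\chi(b)=1+\min\{b^2,-\log\mu_B(J(b))\}.$$
In the expectation defining $q(a+b)$, keep only the event $A\in J(a)$, together with either $|B|\le1$ or $B\in J(b)$. This gives $q(a+b)\ge c\,\mu_A(J(a))e^{-\chi(b)}$. So the law of $A+b$, divided by $q$, is $Ce^{\chi(b)}$-spread. By Lemma 1(b),
$$\mathbb E\,\Lambda(A+b)^p\le C_p\chi(b)^p. \tag{7}$$

Let $\gamma=-q'/q-\phi'*\nu$ and $G(b)=\mathbb E\gamma(A+b)$. Lemma 1 gives $|\gamma^{(j)}|\le C_j\Lambda^{(j+1)/2}$. Hence $|G^{(j)}|\le C_j\chi^{(j+1)/2}$, and therefore
$$\begin{aligned}
|G(b)-G(0)-bG'(0)|&\le C|b|\min\{1,|b|\},\\
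|G'(b)-G'(0)|&\le C\min\{1,|b|\}\chi(b).
\end{aligned} \tag{8}$$
In particular, $\kappa(Y)=\mathbb E\gamma'(Y)=\mathbb EG'(B)=G'(0)+O(t)$.

*Step 2: the gradient.* We have $H_1(Y;Z)=\mathbb E[Z\gamma(Y)]=\mathbb E[ZG(B)]$. By (6) and (8),
$$H_1(Y_k;Y_l)=-\theta_{kl}\big(\sigma_l^2\kappa(Y_k)/h^2-\tau(Y_k)\big)+O(t\delta(t)).$$
Exchanging $k$ and $l$ and subtracting proves (4).

*Step 3: a tail estimate.* We claim that
$$\mathbb E\big[R^2\min\{1,tR\}\chi(B)\big]\le C\delta_*(t). \tag{9}$$
On the event $\mu_B(J(B))\ge(e+R)^{-20}$, this follows from the definition of $\chi$. On its complement, the integrand is at most $Ct(e+R)^5\le Ct\,\mu_B(J(B))^{-1/4}$. This has expectation $O(t)$ by Lemma 1(a).

*Step 4: the second derivative.* By (3) and Lemma 1(b), $H_2(Y;Y_l)=H_2(Y;Z)+O(t)$. Put $\pi_j(y)=\mathbb E[Z\phi^{(j)}(y-Y)]/q(y)$. Expanding the squares gives
$$H_2(Y;Z)=\mathbb E[Z^2G'(B)]+\mathbb E\,\pi_1(Y)^2+2\,\mathbb E\big[Z\,(\pi_2-\pi_1q'/q)(Y)\big]. \tag{10}$$
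By (6), (8) and (9), the first term is $\sigma_l^2\kappa(Y)/h^2+O(\delta_*(t))$.

For $j=1,2$ we have
$$|\phi^{(j)}(u-b)-\phi^{(j)}(u)|\le C\min\{1,|b|\}\big(\Phi_3(u)+\Phi_3(u-b)\big).$$
For $|b|\le1$, this uses $\phi(u-sb)\le e^{1/8}(\phi(u)+\phi(u-b))$ for $0\le s\le1$. Since $\mathbb E[Z\phi^{(j)}(y-A)]=0$, it follows that
$$|\pi_j(y)|\le C\,\mathbb E\big[W\big(\Phi_3(y-Y)+\Phi_3(y-A)\big)\big]/q(y),\qquad W=R\min\{1,tR\}.$$
Jensen's inequality in $B$ gives $q(y)\ge e^{-\mathbb EB^2/2}\,\mathbb E\phi(y-A)$, so Lemma 1(c) applies to both summands. Moreover,
$$\mathbb EW^2\le C\delta(t),\qquad\mathbb EW^{3/2}\le Ct^{1/2}\delta(t)\le C\delta(t)^{3/2}.$$
We conclude that
$$\mathbb E\,\pi_j(Y)^2\le C\delta(t),\qquad\|\pi_j(A+b)\|_{3/2}\le C\delta(t)\quad(|b|\le1). \tag{11}$$

This bounds the second term of (10). The third is at most $C\,\mathbb E[R\Lambda(Y)^{1/2}(|\pi_1|+|\pi_2|)(Y)]$ in absolute value. On $\{|B|\le1\}$, condition on $(S_j)_{j\ne k}$. Hölder's inequality with (7) and (11) then gives $O(\delta(t))$. On $\{|B|>1\}$ we have $R=W$, and Cauchy–Schwarz gives
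$$C\big(\mathbb E[W^2\chi(B)]\,\delta(t)\big)^{1/2}=O(\delta_*(t)).$$
Adding the estimate with $k$ and $l$ exchanged proves (5). □

## 3. CONVERGENCE OF THE GEOMETRIC METHODS

In this section the sources have unit variance. An iteration $X\mapsto X^+$ has *Q-order $p$* if $\|X^+-I\|=O(\|X-I\|^p)$ as $X\to I$. It is *superlinear* if $\|X^+-I\|=o(\|X-I\|)$. The nondegeneracy assumption of [13] reads
$$\lambda_*:=\min_{k<l}|\lambda_{kl}(I)|>0.$$

### 3.1 Jacobi-type ICA Method

> **One Jacobi sweep [13].** For each $k<l$ in turn, update
> $$X\leftarrow X\exp\Big(-\frac{g_{kl}(X)}{|c_{kl}(X)|}\,\Omega_{kl}\Big).$$

**Theorem 1** *Suppose all $\lambda_{kl}(I)$ are positive. There are $c,C>0$, depending only on $m,h,\lambda_*$, such that for $t=\|X-I\|_F$ with $\delta_*(t)\le c$, the sweep is defined and*
$$\|X^+-I\|_F\le Ct\,\delta_*(t).$$
*In particular, suppose $\mathbb E|S|^\alpha\log^{2-\alpha/2}(e+|S|)<\infty$. The method is then superlinear if $\alpha=2$, and has Q-order $\alpha-1$ if $2<\alpha\le3$.*

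*Proof.* By Lemma 1(d), $\lambda_{kl}(X)\ge\lambda_*/2$ near $I$. By Proposition 1, the rotation angle is $-\theta_{kl}+O(t\delta_*(t))$. The rotation therefore reduces $\theta_{kl}$ to $O(t\delta_*(t))$ and changes the other coordinates by $O(t^2)$. Since $\delta_*(2t)\le4\delta_*(t)$, these estimates persist through the sweep, which proves the bound.

For $\alpha=2$, dominated convergence gives $\delta_*(t)\to0$. For $\alpha>2$, use $\min\{u+u^2,L\}\le2u^{\alpha-2}L^{2-\alpha/2}$ for $L\ge1$. □

### 3.2 Approximate Newton-like ICA Method

Let $Q(\Omega)$ be the orthogonal factor in the QR decomposition of $I+\Omega$ whose triangular factor has positive diagonal.

> **One Newton-like step [13].** Update
> $$X\leftarrow X\,Q\Big(-\sum_{k<l}\frac{g_{kl}(X)}{\lambda_{kl}(X)}\,\Omega_{kl}\Big).$$

**Theorem 2** *Suppose $\lambda_*>0$. There are $c,C>0$, depending only on $m,h,\lambda_*$, such that for $t=\|X-I\|_F\le c$,*
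$$\|X^+-I\|_F\le Ct\,\delta(t).$$
*The method is thus superlinear without further moment conditions. It has Q-order $\alpha-1$ if $\mathbb E|S|^\alpha<\infty$ and $2<\alpha\le3$.*

*Proof.* By (4) and Lemma 1(d), the argument of $Q$ is $-\Theta+O(t\delta(t))$. Also $Q(\Omega)=I+\Omega+O(\|\Omega\|^2)$, which gives the bound. Finally, $\delta(t)\to0$ by dominated convergence, and $\min\{1,u\}\le u^{\alpha-2}$. □

The proof of Theorem 1 also gives the bound $Ct\delta(t)$ for a Jacobi sweep in which $|c_{kl}|$ is replaced by $\lambda_{kl}$. This change removes the failures of local convergence constructed next.

## 4. LOWER BOUNDS AND EXAMPLES

### 4.1 A Family of Two-Source Problems

Let $m=2$, and let $h=1$ as in the experiments of [13]. Let $\xi,\xi'$ be independent uniform signs. We take $S_1=\xi$ and $S_2=Z$, where $Z$ is symmetric and independent of $\xi$, with $\mathbb EZ^2\le1$. At $X=\exp(\theta\Omega_{12})$ the contrast is
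$$f_Z(\theta)=H(\xi\cos\theta-Z\sin\theta)+H(\xi\sin\theta+Z\cos\theta).$$
It is even and $\pi/2$-periodic.

For $Z=\xi'$, direct evaluation gives
$$\lambda_{12}(I)=4-24p_0+8p_0^2\approx1.25,\qquad p_0=(1+e^2)^{-1}.$$
Call $Z$ *admissible* if in addition $\|Z-\xi'\|_2<\epsilon_0$. Then $\delta(t)\le C(t+\epsilon_0^2)$. By Lemma 1(d) and Theorem 2, we can fix small $\epsilon_0,r_0>0$ such that, for admissible $Z$ and $|\theta|\le r_0$:

- $1<\lambda_{12}(X)<2$;
- if $\mathbb EZ^2=1$, a Newton-like step at least halves $|\theta|$.

The examples arise by adding rare, large perturbations to $Z$.

**Lemma 2** *(a) The function $f_Z$ is smooth on $(0,\pi/2)$, with $f_Z'=g_{12}$ and $f_Z''=c_{12}$. Uniform convergence of such functions implies $C^3$ convergence on compact subsets of $(0,\pi/2)$. This applies in particular when $Z$ converges in $L^2$.*

*(b) Let $Z=Z_0+Z_1$ with independent symmetric summands, where $|Z_0|\le R$ and $\mathbb P(Z_1\ne0)=\eta\le\frac12$. Put*
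$$D(\theta)=H(\xi+\theta Z_1)-H(\xi),\qquad E=f_Z-f_{Z_0}-D.$$
*For every $\epsilon>0$ there is $C=C(R,\epsilon)$ such that $|f_Z-f_{Z_0}|\le C\eta^{1-\epsilon}$ and*
$$|E^{(j)}(\theta)|\le C\eta^{1-\epsilon}\theta^{2-j}\qquad(j=1,2,3,\quad0<\theta\le r_0). \tag{12}$$

*Proof.* Consider $Y=a\xi+cZ_0+e^\sigma Z_1$ with $|a|,|c|\le2$ and $\sigma\le1$. Since $e^\sigma\bar Z_1=\bar Y+O(1)$, every derivative of $\bar Y$ in $(a,c,\sigma)$ is $O(1+|\bar Y|)$. By Lemma 1(b), every derivative of $H(Y)$ is bounded in terms of its order and $R$. Taking $Z_0=0$ gives the smoothness in (a), with bounds independent of $Z$. The convergence claims follow from Lemma 1(d) and the standard interpolation inequality on a cube,
$$\|F\|_{C^j}\le C\|F\|_{C^0}^{1-j/k}\|F\|_{C^k}^{j/k}\qquad(j\le k). \tag{13}$$

For (b), let $F(a,c,\sigma)=H(Y)-H(a\xi+cZ_0)$. On $\{Z_1=0\}$ the two logarithms differ by $O(\eta)$. The complement contributes $O(\eta^{1-\epsilon})$ by Hölder's inequality, because Lemma 1(a) bounds all moments of $\log q(Y)$. Thus $F=O(\eta^{1-\epsilon})$ for every $\epsilon>0$. By (13), the same holds for each derivative of $F$. Now
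$$E(\theta)=K(\theta,\log\theta)+F(\sin\theta,\cos\theta,\log\cos\theta),$$
where
$$K(\vartheta,\sigma)=F\big(\cos\vartheta,\sin\vartheta,\sigma+\log\tfrac{\sin\vartheta}{\vartheta}\big)-F(1,0,\sigma).$$
The second summand of $E$ is even in $\theta$. The function $K$ is even in $\vartheta$ and vanishes at $\vartheta=0$. Taylor's formula gives (12). □

Put $q_0(y)=\mathbb E\phi(y-\xi)=e^{-1/2}\phi(y)\cosh y$. The first order response of $H$ to a rare displacement $\pm u$ is
$$\Gamma(u)=1-\frac{q_0(u+1)+q_0(u-1)}{2q_0(1)}-\frac12\log\frac{q_0(u+1)q_0(u-1)}{q_0(1)^2}.$$
This function is even, $\Gamma(0)=0$, and $C_0:=\sup|\Gamma''|<\infty$. Since $\Gamma(u)=u^2/2-|u|+O(1)$, the ratio $\Gamma'(u)/u$ is not constant. We shrink $\epsilon_0$ so that $C_0\epsilon_0^2\le1/10$.

### 4.2 Optimality of the Moment Conditions

**Theorem 3** *Let $\Psi\colon[0,\infty)\to[0,\infty)$ be nondecreasing and let $2<\alpha\le3$. In each case below there is an admissible $Z$, of unit variance and with $\mathbb E\Psi(|Z|)<\infty$, for which the stated failure occurs.*

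*(i) If $\Psi(s)=o(s^\alpha)$, the Newton-like method does not have Q-order $\alpha-1$.*

*(ii) If $\Psi(s)=o(s^\alpha(\log s)^{2-\alpha/2})$, the Jacobi-type method does not have Q-order $\alpha-1$.*

*(iii) If $\Psi(s)=o(s^2\log s)$, one Jacobi step maps every neighbourhood of $I$ onto $SO(2)$, and the method is not locally convergent.*

*Proof. Step 1: one pair of atoms.* Let $Z_0$ be admissible with $|Z_0|\le R$. By Proposition 1, $\lambda_0:=f_{Z_0}''(0)\in(1,2)$. Let $Z_1$ equal $\pm z$ with probability $\eta/2$ each, and $0$ otherwise. We let $z\to\infty$ with $z^{-3+o(1)}\le\eta=o(z^{-2})$, and write $f=f_{Z_0+Z_1}$.

For $\theta=z^{-1+o(1)}$, Lemma 2 and the evenness of $f_{Z_0}$ give, uniformly in $Z_0$,
$$f'/\theta=\lambda_0+D'/\theta+o(\eta z^2),\qquad f''=\lambda_0+D''+o(\eta z^2).$$
With $u=\theta z$ we have explicitly
$$H(\xi+\theta Z_1)=-(1-\eta)\log q(1)-\tfrac\eta2\log\big(q(u+1)q(u-1)\big),$$
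$$q(y)=(1-\eta)q_0(y)+\tfrac\eta2\big(q_0(y-u)+q_0(y+u)\big).$$
For fixed $u>0$ this yields
$$f'(\theta)/\theta=\lambda_0+\eta z^2\big(\Gamma'(u)/u+o(1)\big). \tag{14}$$

Next let $u_*>0$ solve $\phi(u_*)=\eta q_0(1)$, so that $u_*^2\sim2\log(1/\eta)$. This is where the outlier's own kernel overtakes that of the bulk. Put $u=u_*+s/u_*$. Locally uniformly in $s$, with two derivatives,
$$q(u+1)=\tfrac\eta2q_0(1)\big(1+e^{-s}+o(1)\big),\qquad q(u-1)=\tfrac12\phi(u_*-2)\big(e^{-s}+o(1)\big).$$
The part of $q(1)$ that depends on $s$ is $o(\eta)$. Hence
$$D=\text{const}+\tfrac\eta2\big(s-\log(1+e^{-s})+o(1)\big).$$
With $\Xi=\eta z^2u_*^2/8$ we obtain
$$f'(\theta)/\theta=\lambda_0+o(\Xi),\qquad f''(\theta)=\lambda_0-\Xi\big(\cosh^{-2}(s/2)+o(1)\big). \tag{15}$$

*Step 2: the masses.* At stage $j=1,2,\dots$ we take $z=z_j$ large and choose $\eta=\eta_j$ as follows.

In case (i), let $\eta=jz^{-\alpha}$. Fix $u_1,u_2>0$ with different values of $\Gamma'(u)/u$. By (14), the values of $f'(\theta)/\theta$ at $u_1/z$ and $u_2/z$ differ by more than $cjz^{2-\alpha}$.

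In case (ii), let $\eta=jz^{-\alpha}(\log z)^{\alpha/2-2}$, so that $\Xi\to0$. At $\theta=u_*/z$, (15) gives
$$\big|\theta-f'/|f''|\big|=(1+o(1))\,\theta\,\Xi/\lambda_0>cj\theta^{\alpha-1}.$$

In case (iii), let $\eta=8/(z^2\log z)$, so that $\Xi\to4$. By (15), $f'>0$ for $0\le s\le10$, while $f''<0$ at $s=0$ and $f''>0$ at $s=10$.

The constant $c>0$ does not depend on $j$.

*Step 3: the limit.* Take independent atoms $Z_1,Z_2,\dots$ as above. Put $Z^{(j)}=c_j\xi'+Z_1+\dots+Z_j$, where $c_j>0$ makes the variance one. Steps 1 and 2 apply with base $Z^{(j)}-Z_j$, which is bounded by $R_j=1+z_1+\dots+z_{j-1}$.

By Lemma 2(a), the strict inequalities of stage $j$ persist in an $L^2$ ball around $Z^{(j)}$. Also $\|Z^{(j)}-Z^{(j-1)}\|_2\to0$ as $z_j\to\infty$. So, if $z_j$ grows fast enough, $Z^{(j)}$ converges to an admissible $Z$ of unit variance that satisfies the inequalities of every stage.

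We may also require $z_j\ge R_j$ and $\eta_j(1+\Psi(2z_j))\le2^{-j}$. Considering the last nonzero summand gives
$$\mathbb E\Psi(|Z|)\le\Psi(1)+\sum_j\eta_j\Psi(2z_j)<\infty.$$

Case (ii) is now immediate. In case (i), the iteration is $\theta\mapsto\theta-\arctan(f'/\lambda_{12})$, and $\lambda_{12}$ is Lipschitz in $\theta$. Q-order $\alpha-1$ would force $f'(\theta)/\theta=\lambda_{12}(I)+O(\theta^{\alpha-2})$, which contradicts Step 2.

In case (iii), $f''$ changes sign arbitrarily close to $0$ on intervals where $f'>0$. There the step length tends continuously to infinity, so the next iterate takes every value modulo $2\pi$. One such value is $\pi/4$, where $f'=0$ by symmetry and the method cannot progress. □

### 4.3 Failure from Almost Every Starting Point

Theorem 3(iii) uses exceptional starting points. With finite variance alone, failure can be typical.

**Theorem 4** *There are $r>0$ and an admissible $Z$ of unit variance such that:*

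*(i) $f_Z$ is strongly convex on $[-r,r]$, with its minimum at $0$;*

*(ii) the Newton-like method converges superlinearly to $0$ from every start in $[-r,r]$;*

*(iii) for almost every start in $[-r,r]$, the Jacobi iterates remain in this interval, stay bounded away from $0$, and eventually alternate in sign.*

The Jacobi map $N(\theta)=\theta-f'(\theta)/|f''(\theta)|$ is odd. We add a tail to $Z$ that makes $N$ nearly equal to $-b$ on a very wide range of scales, and again near $\theta=b$. The first range collects most orbits, and the second holds them.

A *block* for a map $M$ is a triple $a<a'<c$ such that $M>0$ on $[a,c]$, $M'>1$ on $[a,a']$, and $M([a',c])\subset(a',c)$. We call $[a',c]$ its *trap*.

Fix $\lambda_0\in(1,2)$ and $v>0$. Choose a smooth model map $T\colon(0,\infty)\to(0,\infty)$ with the following properties:

- $T(s)=s^2$ near $0$, $T(s)=1$ for $s\ge s_1$ with some $s_1\ge10$, and $T(s)\le2s$;
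- $T$ has a block with $a'<1<c$, and $T(s)<s$ outside $(a,c)$;
- the function $V$ defined by
$$\lambda_0+V(s)=\lambda_0\exp\int_s^\infty\frac{T(\sigma)}{\sigma+T(\sigma)}\,\frac{d\sigma}\sigma$$
has $V(0)=v$.

Such a map exists. The integral over $(0,\infty)$ is arbitrarily small if the block is short, $s_1$ is large, and $T$ is very small away from the block and from $[s_1,\infty)$. It can then be increased continuously to any value by raising $T$ towards $s/2$ on compact parts of $(0,a)$.

Put $w(s)=-sV'(s)$. Then $w\asymp\min\{s,1/s\}$ and $|(s\partial_s)^jw|\le C_jw$. Moreover,
$$\lambda_0+V-w=\frac{s(\lambda_0+V)}{s+T}>\frac13,\qquad V(s)=w(s)=\frac{\lambda_0}s\quad(s\ge s_1). \tag{16}$$

For small $b>0$, let $Z_1$ have law $(1-\eta)\delta_0+\rho(z)\,dz$, where $\eta=\int\rho$ and
$$\rho(z)=\frac{w(\sigma(\zeta))}{2\zeta^3},\qquad\zeta=\sqrt{1+z^2},\qquad\sigma(\zeta)=\frac{\sqrt{2\log(\zeta/b)}}{b\zeta}.$$
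Let $\ell=\sqrt{\log(1/b)}$. We have $d\log\sigma/d\log\zeta=-1+O(\ell^{-2})$, and the higher derivatives are $O(\ell^{-2})$. Hence, as $b\to0$,
$$|(z\partial_z)^j\rho|\le C_j\rho,\qquad c(b/\zeta)^5\le\rho\le\frac{Cb}{\ell\zeta^2},\qquad\eta=o(b),\qquad\mathbb EZ_1^2\to\int_0^\infty w(\sigma)\frac{d\sigma}\sigma=v. \tag{17}$$

**Lemma 3** *Let $D(\theta)=H(\xi+\theta Z_1)-H(\xi)$ and let $b\to0$.*

*(a) For each $s_0>0$ and $j=1,2,3$, uniformly for $s_0b\le\theta\le r_0$,*
$$D^{(j)}(\theta)=\frac{d^{j-1}}{d\theta^{j-1}}\big[\theta V(\theta/b)\big]+o(b\,\theta^{1-j}).$$

*(b) If $\theta/b\to0$, then $|D'(\theta)/\theta|$ and $|D''(\theta)|$ are at most $C_0v+o(1)$.*

*Proof.* Write $\partial=\theta\,\partial/\partial\theta$, $s=\theta/b$ and $\rho_\theta(u)=\rho(u/\theta)/\theta$. The function $q$ of $\xi+\theta Z_1$ is
$$q(y)=q_0(y)+\int\big(q_0(y-u)-q_0(y)\big)\rho_\theta(u)\,du.$$
Define the even function $P(u)=-\frac12\log\big(q(u+1)q(u-1)/q(1)^2\big)$, and let $P_0$ be the same expression with $q_0$. Then
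$$H(\xi+\theta Z_1)=-\log q(1)+\int P\rho_\theta\,du.$$

Put $\varepsilon=\int\min\{1,u^2\}\rho_\theta\,du$. By (17), $\varepsilon=o(b\theta)$ and $\varepsilon=O(\theta^2)$. Since $|\partial^j\rho_\theta|\le C_j\rho_\theta$, we have $|\partial^jq|\le C_jq$. Since $\rho_\theta$ is even, $q-q_0$ and $\partial^jq$ for $j\ge1$ are $O(\varepsilon)$ in $C^2(\mathbb R)$.

On $[-\ell,\ell]$ we have $q_0\ge cb^{1/2}$ and $|q_0^{(i)}|\le C\ell^iq_0$. So these functions, divided by $q_0$, tend to zero in $C^2[-\ell,\ell]$. Together with $q_0/2\le q\le1$, this gives
$$|P(u)|\le Cu^2,\qquad|\partial^jP(u)|\le\min\{C_j,\,o(1)u^2\}\quad(j\ge1)$$
for all $u$, and $|P-P_0|\le o(1)u^2$ for $|u|\le\ell-1$. By Leibniz's rule,
$$\partial^jD=-\frac{\partial^jq(1)}{q_0(1)}+\int P\,\partial^j\rho_\theta\,du+\mathcal E_j, \tag{18}$$
where $\mathcal E_j$ is both $O(\varepsilon)$ and $o(\theta^2)$.

(b) If $s\to0$, then $\sigma\to0$ uniformly on $|z|\ge(\ell-1)/\theta$. This region therefore carries variance $o(1)$. Replacing $P$ by $P_0$ in (18) thus costs $o(\theta^2)$, and we get
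$$\partial^jD=\partial^j\,\mathbb E\Gamma(\theta Z_1)+o(\theta^2).$$
The claim follows from $|\Gamma''|\le C_0$ and $\Gamma'(0)=0$.

(a) The first and last terms of (18) are $o(b\theta)$. Let $L=\log(1/(b\theta))$, so that $L\asymp\ell^2$. Substitute $u=\sqrt{2L}\,x$ and fix $x>0$. At $z=u/\theta$ we have $\zeta\sim z$ and $\sigma\sim s/x$. Taking the derivatives at fixed $u$ before substituting, we obtain
$$\partial^j\rho_\theta(u)\,du=\Big(\partial^j\big[\theta^2w(s/x)\big]+o(b\theta)\Big)\frac{dx}{4Lx^3}. \tag{19}$$

Next, $q_0(u+O(1))=e^{-L(x^2+o(1))}$. For $y=u\pm1$,
$$e^{-L(1+o(1))}=c\rho_\theta(u)\le(q_0*\rho_\theta)(y)\le\varepsilon+\sup_{|u'|\le1}q_0(y-u').$$
Since $\varepsilon\le e^{-L}$, it follows that
$$P(u)=L\big(\min\{x^2,1\}+o(1)\big). \tag{20}$$

For domination, (17) gives $\rho_\theta\,du\le Cb\theta\,dx/(Lx^2)$. For $x\le1$ we have $|P|\le CLx^2$. For $x\ge1$, the lower bound on $\rho$ gives $|P|\le C(L+\log x)$. After division by $b\theta$, dominated convergence applies along any sequence of pairs $(b,\theta)$ in the stated range. Counting both signs of $u$, (19) and (20) yield
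$$\partial^jD=\partial^j\Big[\frac{\theta^2}2\int_0^\infty\min\{1,x^{-2}\}\,w(s/x)\,\frac{dx}x\Big]+o(b\theta).$$
The bracket equals $\frac{b^2}2\int_0^\infty\min\{s^2,\sigma^2\}w(\sigma)\,d\sigma/\sigma$. Its derivative in $\theta$ is $\theta V(s)$. □

Fix $c_*<1$ with $2(1-c_*)<\epsilon_0^2$. All sources below are $c_*\xi'$ plus an independent symmetric variable, with total variance at most one. They are therefore admissible. Fix $r\le r_0$ so small that, for $Z=c_*\xi'$, we have $f''>\frac14$ and $|N(\theta)|<\theta$ on $(0,r]$.

Call $Z$ *tame* if the following hold:

- $f''>\frac14$ on $(0,r]$;
- $-N$ has finitely many specified blocks, with disjoint intervals $[a,c]\subset(0,r)$;
- $|N(\theta)|<\theta$ at all points of $(0,r]$ outside the intervals $(a,c)$.

A start is *trapped* if the absolute value of some iterate lies in a trap. Its orbit then avoids $0$ and enters the interior of the trap. Hence a compact set of trapped starts remains trapped when $f$ changes little in $C^2$ on a suitable compact subset of $(0,r]$.

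**Lemma 4** *Let $Z_0$ be bounded and tame, with $\Delta=1-\mathbb EZ_0^2>0$, and let $\epsilon>0$. There is an independent, bounded, symmetric $Z_1$ with*
$$\mathbb P(Z_1\ne0)<\epsilon,\qquad\Delta/4<\mathbb EZ_1^2<3\Delta/4,$$
*such that $Z_0+Z_1$ is tame and its untrapped starts in $[-r,r]$ have measure less than $\epsilon$.*

*Proof. Step 1: the old dynamics.* Let $f_0,N_0$ belong to $Z_0$, and put $\lambda_0=f_0''(0)$. Since $Z_0$ is bounded, $f_0$ is analytic on $\mathbb R$, and $N_0$ is analytic on $[-r,r]$. If $N_0$ vanished identically, $f_0'$ would be a nonzero linear function, contrary to periodicity. As $N_0$ is odd and $N_0'(0)=0$, we have $|N_0(\theta)|\asymp|\theta|^p$ near $0$ for some integer $p\ge3$. Choose $r_1>0$ below all blocks such that this holds on $[0,r_1]$, together with $|N_0(\theta)|\le\theta/2$ and $f_0''\ge\lambda_0/2$.

Each interval $[a,a']$ contains exactly one fixed point of $|N_0|$. Any other orbit leaves this interval, either into the trap or into the invariant set $[0,a)$. An orbit that eventually avoids all blocks decreases in absolute value to a fixed point, which must be $0$. By analyticity, only countably many starts land exactly on $0$ or, up to sign, on one of the repelling points. So almost every start is trapped or converges to $0$ without reaching it.

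*Step 2: the new map.* Take $Z_1$ from Lemma 3 with $v=\Delta/2$. Let $f,N$ belong to $Z_0+Z_1$, and write $s=\theta/b$. We combine (12), (16) and Lemma 3 as $b\to0$.

- If $s\to0$, both $f'/\theta$ and $f''$ lie within $\frac19$ of $\lambda_0$. Hence $|N(\theta)|\le\theta/4$.
- For $s$ in compact subsets of $(0,\infty)$, we have $f''(bs)\to\lambda_0+V-w>\frac13$, and $N(bs)/b\to-T(s)$ in $C^1$.
- On $[r_1,r]$, we have $f\to f_0$ in $C^3$.
- For $s_1b\le\theta\le r_1$, we have $f''=f_0''+o(1)$ and, uniformly,
$$N(\theta)=N_0(\theta)-\frac{\lambda_0b}{f_0''(\theta)}+o(\theta^p+b). \tag{21}$$

To obtain (21), write $N=(\theta f''-f')/f''$ and use $\theta D''-D'=-\lambda_0b+o(b)$. By (12), the term $E$ contributes $O(\theta b^{1-1/(2p)})=o(\theta^p+b)$.

These regimes cover every sequence of pairs $(b,\theta)$, after passing to a subsequence. So $Z_0+Z_1$ is tame for small $b$. It keeps the old blocks and has one new block, whose trap $[a'b,cb]$ surrounds $b$.

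*Step 3: capture.* A start trapped under $N_0$ remains trapped for small $b$. Now take a start whose $N_0$-orbit $\theta_i$ tends to $0$ without reaching it. The numbers $y_i=\log(1/|\theta_i|)$ satisfy $y_{i+1}=py_i+O(1)$ and tend to infinity. Hence $p^{-i}y_i\to\beta$ for some $\beta>0$ that depends measurably on the start.

Choose $\beta_0>0$ such that the starts with $\beta\in\beta_0p^{\mathbb Z}$ form a null set. This excludes only countably many $\beta_0$. Let $b\to0$ along $b=\exp(-\beta_0p^k)$, $k\in\mathbb N$. For almost every start under consideration, there are an integer $d$ and a number $\mu\in(1/p,1)$ with $\beta=\mu\beta_0p^d$.

Up to any fixed time $i_0$, the $N$-orbit converges to the $N_0$-orbit as $b\to0$. Take $i_0$ large. By (21), the $N$-orbit afterwards obeys the same recursion for $y_i$, as long as $|\theta_i|^p$ exceeds a large constant times $b$. During that time,
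$$p^{-i}y_i=\beta+O(p^{-i_0})+o(1).$$
Since $\mu<1$, induction carries this estimate up to $i=k-d$. As $i_0$ is arbitrary, $|\theta_{k-d}|=b^{\mu+o(1)}$. Since $1/p<\mu<1$, we have $|\theta_{k-d}|/b\to\infty$ and $|\theta_{k-d}|^p=o(b)$. Now (21) gives
$$|\theta_{k-d+1}|=(1+o(1))\,b,$$
which lies in the new trap.

Thus almost every start is trapped for all large $k$, and the measure of the untrapped starts tends to zero. Fix a large $k$. By (17), the requirements on the mass and variance of $Z_1$ also hold.

*Step 4: truncation.* Replace $Z_1$ by $Z_1\mathbf 1_{\{|Z_1|\le R\}}$. For fixed $b$ we have $\rho(z)=O(|z|^{-7/2})$, so $\delta_*(t)\to0$ uniformly in $R$. By Proposition 1, the tameness inequalities hold on some interval $(0,r_2]$ for all $R$. On $[r_2,r]$ they hold for large $R$ by Lemma 2(a). For large $R$, a compact set of trapped starts whose complement has measure less than $\epsilon$ also remains trapped. □

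*Proof of Theorem 4.* Start from $Z^{(0)}=c_*\xi'$ and apply Lemma 4 repeatedly. This gives tame sources $Z^{(j)}=Z^{(j-1)}+Z_j$, and compact sets $K_j$ of trapped starts with measure greater than $2r-2^{-j}$. The variance deficit decreases geometrically, so $Z^{(j)}$ converges in $L^2$ to an admissible $Z$ of unit variance.

Once $Z^{(j)}$ and $K_j$ are fixed, we can make $\sum_{i>j}\mathbb P(Z_i\ne0)$ as small as we wish. By Lemma 2 with base $Z^{(j)}$, every $K_j$ then remains trapped for $Z$. This proves (iii).

Lemma 2(a) gives $f_Z''\ge\frac14$ for $0<|\theta|\le r$, and (4) gives $f_Z'(\theta)\to0$ as $\theta\to0$. This proves (i). Claim (ii) follows from the choice of $r_0$ and Theorem 2. □

The example also limits the convergence theory within the finite setting of [13].

**Corollary 1** *Let $r$ be as in Theorem 4. For every $\epsilon>0$ there is a finite, white, exactly independent dataset of two sources on which, with $h=1$, both methods are locally quadratically convergent and the following holds. The Newton-like method converges to the solution from every start in $[-r,r]$, while the Jacobi-type method does so from a fraction less than $\epsilon$ of these starts.*

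*Proof.* Approximate the source $Z$ of Theorem 4 in $L^2$ by an admissible variable of unit variance that takes finitely many values with rational probabilities. Its joint law with $\xi$ is the empirical law of a finite, exactly independent dataset. Theorems 1 and 2 give local quadratic convergence, and the Newton-like step halves $|\theta|$ throughout $[-r,r]$. By Lemma 2(a), any given $K_j$ remains trapped if the approximation is close enough. □
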